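# The Sample Complexity of Cooperative Multi-Agent Learning with Monotonic Value Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic value factorization, the structure behind QMIX, is meant to spare a team of $n$ agents the cost of searching its joint action space. We determine how far it can do so. Our structural assumption is that the optimal action-value function is a monotonic mixture of individual values, with mixing slopes between $1$ and $\kappa$. Let $I$ be the capacity of the channel from the joint action to the next state, which is at most the logarithm of the number of states. For individual action sets of fixed size, we give an online algorithm that finds a near-optimal decentralized policy over horizon $H$ from $(O(\kappa^2I))^H$ episodes, times a polynomial of fixed degree. We then prove that the base $\kappa^2I$ is optimal, up to a ceiling that is exponential in $n$ for fixed $\kappa>1$ and $I$. The lower bound persists as $\kappa\to1$, although linear factorization ($\kappa=1$) needs only polynomially many samples. In discounted tasks, polynomial learning gives way to exponential hardness at $\gamma\kappa\sqrt I=\Theta(1)$.

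## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), the number of joint actions grows exponentially with the size of the team. Value factorization addresses this by assembling the team's action-value function from one function per agent. VDN [2] adds the individual values. QMIX [3] passes them through a state-dependent monotonic mixer. Later methods require only that individual and joint greedy actions agree, which is the Individual-Global-Max (IGM) principle [4].

Wang et al. [1] identified the balance between expressiveness and scalability as a central problem for these methods, and analyzed its two extremes. Fitted Q-iteration can diverge under linear factorization. It converges under IGM factorization, given data that cover every joint action. They left open both the analysis of monotonic factorization and the use of factorization for efficient PAC learning.

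This paper asks the question common to these two problems: *if a monotonic mixer represents the optimal value function exactly, how much experience does a team need to act optimally?* We make no closure assumption on Bellman backups, and we do not factorize rewards or transitions.

The answer depends on two numbers. One is the ratio $\kappa$ between the largest and smallest slopes of the mixer. The other is the information $I$ that a joint action can carry into the next state. Each backup multiplies the unavoidable error by $\Theta(\kappa\sqrt I)$, whatever the number of agents. Our contributions are as follows.

1. We introduce *correlated credit assignment*, a backup that amplifies errors by $O(\kappa\sqrt I)$ for individual action sets of fixed size. Least-squares linear factorization can amplify them by order $\sqrt n$.
2. We use it to learn a globally near-optimal decentralized policy from $(O(\kappa^2I))^H$ online episodes, times a fixed polynomial (Theorem 1).
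3. We prove a lower bound with the same base (Theorem 3). With a sufficiently large polynomial number of states and fixed $\kappa>1$, polynomial learning is possible exactly when $H=O(\log n/\log\log n)$.
4. We locate the corresponding threshold in discounted tasks (Theorems 2 and 4). For every fixed $\gamma\in(0,1)$ and $\kappa>1$, some tasks with $O(n^6)$ states require $2^{\Omega(n)}$ samples, even when the transitions are known.

## 2 Related Work

Analyses of QMIX have concentrated on payoffs that its mixer cannot represent, and on the suboptimal solutions that result [5, 6, 7]. Finite-sample guarantees for factorized values have relied on more than realizability. Dou et al. [8] prove convergence to the optimum when rewards and transitions decompose additively. Tkachuk et al. [9] assume a simulator and linear action values for every policy.

For a linear optimal action-value function in dimension $d$, Weisz et al. [11] prove an exponential lower bound using exponentially many states, building on Du et al. [12]. They also show that least-squares value iteration succeeds with $\tilde O(H^5d^{H+1}/\varepsilon^2)$ queries. If the optimal state value is linear as well, polynomially many episodes suffice [10], although computation can be hard [13].

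The result of [10] covers linear factorization over a finite state space, with a bound polynomial in the numbers of agents and states. It does not extend to monotonic mixers. For any $\kappa>1$, the monotonic class contains all sufficiently small perturbations of an additive function with nonzero increments, so its metric entropy at fine scales is exponential in $n$. To our knowledge, the minimax sample complexity under monotonic realizability has not been characterized before.

## 3 Notations and Preliminaries

### 3.1 Multi-Agent Markov Decision Process (MMDP)

An MMDP has $n$ agents, an individual action set $\mathcal A$ of size $A\ge2$, a state set $\mathcal S$ of size $S$, and an initial state $s_1$. All agents observe the state. A joint action $\mathbf a\in\mathcal A^n$ produces a shared, possibly random reward $r$ and a next state $s'$.

An *episodic* task has horizon $H$ and may depend on the step $h$. A *discounted* task is stationary and has discount factor $\gamma$. We normalize so that $|r|\le1$ and $|Q^*|\le1$. An online learner sees trajectories from $s_1$. A learner with a simulator may query any step, state and joint action.

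A learner is *$\varepsilon$-optimal* on a class of tasks if, on each task, its output Markov policy $\pi$ satisfies $\mathbb E[V^*(s_1)-V^\pi(s_1)]\le\varepsilon$. For a distribution $p$ over joint actions, write
$$\operatorname{gap}_h(s,p)=V_h^*(s)-\mathbb E_{\mathbf a\sim p}Q_h^*(s,\mathbf a).$$

**Definition 1 (Capacity).** A task has *capacity at most $I$* if, for each $h$ and $s$, some distribution $\nu$ satisfies $\mathrm{KL}(P_h(\cdot|s,\mathbf a)\,\|\,\nu)\le I$ for all $\mathbf a$.

The least such bound at a state is the Shannon capacity of the channel $\mathbf a\mapsto s'$, also called the one-step empowerment [14]. Taking $\nu$ uniform shows that every task has capacity at most $\ln S$. We always take $I\ge1$.

### 3.2 Monotonic Value Factorization

**Definition 2 ($\kappa$-Monotonicity).** A function $F:\mathcal A^n\to\mathbb R$ is *$\kappa$-monotonic* if
$$F(\mathbf a)=f\big(q_1(a_1),\dots,q_n(a_n)\big),$$
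where $f$ is defined on a box containing these points and satisfies
$$t\le f(u+te_i)-f(u)\le\kappa t$$
for all $i$ and $t\ge0$ such that both arguments lie in the box. A task is *$\kappa$-realizable* if every $Q_h^*(s,\cdot)$ is $\kappa$-monotonic.

Both $f$ and the $q_i$ are unknown and may vary with $h$ and $s$. The case $\kappa=1$ is linear factorization. Constant functions qualify for every $\kappa$, and the class is closed under positive affine maps. Training is centralized, and our algorithms output decentralized policies $\pi_h(\mathbf a|s)=\prod_i\pi_{h,i}(a_i|s)$.

**Why Bound the Slopes?** The payoff $\prod_i\mathbb 1[a_i=z_i]$ with hidden $z$ has a nondecreasing mixer and satisfies IGM. Maximizing it takes $\Omega(A^n)$ samples even when $H=1$. A finite $\kappa$ makes the one-step game easy, so any remaining difficulty comes from sequential decisions.

## 4 Correlated Credit Assignment

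Consider the least-squares backup of [1] with uniform data and actions in $\{\pm1\}$. An error $\delta\operatorname{sign}(\sum_ia_i)$ in the target changes the additive fit at the all-ones action by $\delta\,\mathbb E|\sum_ia_i|\approx\delta\sqrt{2n/\pi}$. Two successor states suffice to produce such an error. We remove this dependence on $n$ by learning how the agents' exploratory actions should be correlated.

Fix one state. Let $U:\mathcal S\to[-1,1]$ be its true continuation value, either $V_{h+1}^*$ or $\gamma V^*$. Assume that $Q(\mathbf a)=\mathbb E[r+U(s')\mid\mathbf a]$ is $\kappa$-monotonic and that the capacity is at most $I$. The learner receives an estimate $v\in[-1,1]^{\mathcal S}$ and radii $\delta\in[0,2]^{\mathcal S}$. We call $(v,\delta)$ *valid* if $|v-U|\le\delta$ pointwise.

Let $z_i$ maximize $q_i$, and collect the unknowns into
$$\theta^*=\big(1,\ (\mathbb 1[b=z_i])_{i,b},\ (U(j))_{j\in\mathcal S}\big)\in\mathbb R^d,\qquad d=1+nA+S.$$
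Its coordinates are indexed by $0$, the agent-action pairs $(i,b)$, and the states $j$. Put $M^*=\theta^*\theta^{*\top}$.

Let $\mathcal K(v,\delta)$ be the set of positive semidefinite $d\times d$ matrices $M$ such that:

- $M_{00}=1$, and all diagonal entries are at most $1$;
- $(M_{0,(i,b)})_{b\in\mathcal A}$ is a probability vector for each agent $i$;
- $M_{jj}-2v(j)M_{0j}+v(j)^2\le\delta(j)^2$ for each state $j$.

This set is compact and convex, and it contains $M^*$ when $(v,\delta)$ is valid. It is always nonempty, as one sees by replacing $U$ with $v$ in $\theta^*$. Let $\sigma(g)=1/(1+e^{-g})$.

> **Algorithm 1: One stage of correlated credit assignment**
>
> Given a length $N$, set $\tilde M=0$ and $\omega=d/\sqrt{2nN}$. At visits $t=1,\dots,N$:
>
> 1. Receive $(v_t,\delta_t)$. Let $M_t$ be the Frobenius projection of $\tilde M$ onto $\mathcal K(v_t,\delta_t)$. Set $m=M_te_0$, $p_i(b)=m_{(i,b)}$ and $\mathbf p_t=\prod_ip_i$.
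> 2. Toss a fair coin to choose between the following two moves.
>    - *Exploit.* Play $\mathbf a\sim\mathbf p_t$ and observe $(r,s'_t)$. Set $G_t=0$ and $Y_t=2(r+v_t(s'_t))$.
>    - *Probe.* Draw $\xi\sim\mathcal N(0,M_t-mm^\top)$. Independently for each $i$, draw $b_i$ uniformly and $c_i\sim p_i$, and set
>      $$w_i=\frac{p_i(c_i)e_{(i,b_i)}-p_i(b_i)e_{(i,c_i)}}{p_i(b_i)+p_i(c_i)}.$$
>      Draw conditionally independent $\chi_i\sim\mathrm{Bernoulli}(\sigma(w_i^\top\xi))$. Agent $i$ plays $b_i$ if $\chi_i=1$ and $c_i$ otherwise. Observe $(r,s'_t)$, and set $Y_t=0$ and
>      $$x=\sum_i\big(\chi_i-\sigma(w_i^\top\xi)\big)w_i,\qquad y=re_0+e_{s'_t},\qquad G_t=\tfrac12(xy^\top+yx^\top).$$
> 3. Update $\tilde M\leftarrow M_t+\omega G_t$.

The covariance $M_t-mm^\top$ is positive semidefinite because $M_t\succeq0$ and $(M_t)_{00}=1$.

The matrix $M_t$ acts as the second moment of a belief about $\theta^*$. The next lemma shows that a probe gives the truth a high score whenever the current policy is poor, while the score of the belief is limited by the capacity.

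**Lemma 1.** *Conditionally on the past and on choosing to probe,*
$$\mathbb E\langle G_t,M^*\rangle\ge\frac{3\operatorname{gap}(\mathbf p_t)}{16\kappa A},\qquad \mathbb E\langle G_t,M_t\rangle\le\sqrt{6I\,\mathbb E\,\delta_t(s'_t)^2}.$$

Neither bound involves $n$. Online gradient ascent makes the belief score almost as well as the truth, which gives the following guarantee. For $L\ge1$, define
$$B=140\,\kappa A\sqrt I,\qquad\Lambda=nd^2L,\qquad\Delta_k=\sum_{t\le k}\delta_t(s'_t)^2.$$

**Lemma 2.** *Let the inputs of Algorithm 1 depend arbitrarily on the past. With probability at least $1-4e^{-L}$, the following holds for every $k\le N$ such that the first $k$ visits occur with valid inputs:*
$$\sum_{t\le k}\operatorname{gap}(\mathbf p_t)\le B\sqrt{N(\Delta_k+\Lambda)}.\tag{1}$$
*On the same event, if all $N$ visits occur with valid inputs, then*
$$\Big|\frac1N\sum_{t\le N}Y_t-\max_{\mathbf a}Q(\mathbf a)\Big|\le B\sqrt{\frac{\Delta_N+\Lambda}N}.\tag{2}$$

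Thus a continuation error $\delta$ becomes a value error of about $B\delta$. All proofs are given in the appendices.

**Relation to Prior Work.** Gaussian rounding of semidefinite programs comes from approximation algorithms [15, 16]. The vector $x$ is a score-function estimator [19], and the update is projected online gradient ascent [18]. The second bound of Lemma 1 uses the information-theoretic control of selection bias due to Russo and Zou [17]. MAVEN [5] also coordinates exploration through a shared latent variable. Here the covariance of that variable is learned so as to control the error of a backup.

## 5 Multi-Agent Learning with Monotonic Value Factorization

### 5.1 Global Optimality in Episodic Tasks

We run Algorithm 1 at every state in stages of growing length, as in stage-based Q-learning [20].

> **Algorithm 2: Online learning with monotonic factorization**
>
> 1. Given $T$, set $J=1+\lfloor\log_2T\rfloor$ and $L=\ln(4HSJT)$. Initialize $(v_h,\delta_h)\equiv(0,1)$ for $h\le H$, and $(v_{H+1},\delta_{H+1})\equiv(0,0)$.
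> 2. Play $T$ episodes. At each $(h,s)$, act by successive stages of Algorithm 1 with lengths $1,2,4,\dots$, using the current $(v_{h+1},\delta_{h+1})$ as input.
> 3. After an episode in which a stage at $(h,s)$ finishes, set $v_h(s)$ to that stage's average of $Y_t$, clipped to $[-1,1]$. Set $\delta_h(s)$ to the minimum of $2$ and the right side of (2).
> 4. Let $\pi^t$ use, at each $(h,s)$, the product distribution that Algorithm 1 would use there in episode $t$. Return $\pi^t$ for a uniformly random $t\le T$.

**Theorem 1.** *In every $\kappa$-realizable episodic task with capacity at most $I$, Algorithm 2 returns a decentralized policy $\pi$ with*
$$\mathbb E[V_1^*(s_1)-V_1^\pi(s_1)]\le3(2B)^H\sqrt{SJ\Lambda/T}.$$
*Hence, for an absolute constant $C$, it is $\varepsilon$-optimal with*
$$T=(C\kappa^2A^2I)^H\cdot\tilde O\!\left(\frac{nS(nA+S)^2}{\varepsilon^2}\right).$$

The algorithm never enumerates joint actions or fits a mixer. Each step requires one convex semidefinite projection in dimension $d$ and polynomially many other arithmetic operations.

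### 5.2 Global Optimality in Discounted Tasks

When discounting outweighs the amplification, the backup contracts the error.

**Theorem 2.** *Suppose $\gamma\kappa A\sqrt I\le1/280$. There is an $\varepsilon$-optimal learner for $\kappa$-realizable discounted tasks with capacity at most $I$ that uses $\operatorname{poly}(n,A,S,\kappa,I,1/\varepsilon)$ simulator queries and projections. It outputs a decentralized policy.*

**Remark on Assumptions.** The algorithms need upper bounds on $\kappa$ and $I$. The choice $I=\max\{1,\ln S\}$ allows arbitrary transitions. Only $Q^*$ has to be monotonic. The rewards, the values of other policies, and the backups of intermediate estimates need not be. We assume no action gap or coverage condition.

## 6 Limits of Monotonic Value Factorization

The results of this section hold for learners with a simulator, unlimited computation and centralized execution. The hard tasks have binary actions and a transition kernel that is known to the learner. Duplicating actions extends them to every $A\ge2$. Since an MMDP is a special Dec-ROMDP, the bounds also apply to the model of [1].

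Let $\kappa>1$ and $\eta=\min\{\kappa-1,1\}$. We work in the following regime, whose constants are not optimized:
$$I\ge2000,\qquad\eta n\ge125\,I,\qquad S\ge n^6\eta^{-4}e^I.\tag{3}$$

### 6.1 A Matching Lower Bound in Episodic Tasks

**Theorem 3.** *Assume (3), $H\ge2$ and $0<\varepsilon\le1/16$. Every $\varepsilon$-optimal learner for $\kappa$-realizable episodic tasks with capacity at most $I$ needs at least*
$$\min\left\{\frac1{16\varepsilon^2}\Big(\frac{\kappa^2I}{484}\Big)^{H-1},\ \exp\Big(\frac{\eta n}{62\,I}\Big)\right\}$$
*queries in the worst case.*

For fixed $A$, Theorems 1 and 3 determine the base of the exponential up to a constant factor.

They also separate linear from monotonic factorization. At $\kappa=1$, the sample complexity is polynomial in $n$, $S$ and $H$ [10]. At $\kappa=1+n^{-1/2}$, it is already $\exp(\Omega(\min\{H,\sqrt n\}))$, with $O(n^8)$ states and constant capacity.

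**Corollary 1.** *Fix $\kappa>1$, $A\ge2$, $0<\varepsilon\le1/16$ and an integer $k\ge7$. Consider all $\kappa$-realizable episodic tasks with $S=n^k$ states and horizon $H=H(n)\ge2$. For large $n$ and $H\le\sqrt n$, the minimax number of sampled transitions lies between*
$$(c\ln n)^{H-1}\quad\text{and}\quad n^{C}(C\ln n)^H,$$
*where $c,C>0$ depend only on the fixed parameters. It is polynomial in $n$ if and only if $H=O(\log n/\log\log n)$. Both statements hold online and with a simulator.*

### 6.2 Exponential Hardness in Discounted Tasks

**Theorem 4.** *Assume (3) and $\gamma\kappa\sqrt I\ge22$. Every $\frac18$-optimal learner for $\kappa$-realizable discounted tasks with capacity at most $I$ needs at least $\exp(\eta n/(62I))$ queries in the worst case, even with deterministic rewards.*

Together with Theorem 2, this places the threshold at $\gamma\kappa\sqrt I=\Theta(1)$ for fixed $A$. For any fixed $\gamma$ and $\kappa>1$, a large constant $I$ gives a lower bound of $2^{\Omega(n)}$ with $O(n^6)$ states. Up to the constant in the exponent, this is the cost of treating the team as a single agent.

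The mixers in Theorem 4 can be complicated. For somewhat larger $\kappa$, a very small mixing network is enough.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $\kappa>2/\gamma$. Then $\frac18$-optimal learning requires $2^{\Omega(n)}$ queries on $\kappa$-realizable discounted tasks with $4n^2$ states, even if every mixer is a network with two hidden ReLU units and nonnegative weights.*

**Relation to Prior Work.** Like [11], our construction hides a vector and lets its signal grow geometrically backward in time. We must do this with polynomially many states, where linear factorization is learnable. Two ideas make it possible. First, a random code of capacity $I$ turns bounded continuation values into a payoff of slope about $\sqrt I$. The mixer continues that slope on joint actions that the learner cannot find. Second, maximization converts the average of two signs into their product. A fixed set of pair states therefore reproduces the amplified signal at every step.

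## 7 Conclusion

Under monotonic realizability, the minimax cost of each additional step is a factor $\Theta(\kappa^2I)$ for fixed $A$, within the range of Theorem 3. Monotonic factorization therefore permits globally optimal learning for large teams over short horizons. Over long horizons it does not by itself remove the exponential dependence on team size, even when the mixer is nearly linear.

**Large Individual Action Sets.** The base in Theorem 1 contains a factor $A^2$ that the lower bound does not. The correct dependence on $A$ is open.

**Practical Training.** Our results concern what the monotonic function class makes learnable. They do not analyze gradient training of QMIX. The upper bounds also use a finite, observed state space, and extending them to learned state representations is a natural next step.

## A Omitted Proofs in Section 4

We use three standard facts.

- **Gaussian integration by parts.** If $\xi\sim\mathcal N(0,\Sigma)$ and $F$ is smooth and bounded with bounded gradient, then $\mathbb E[\xi F(\xi)]=\Sigma\,\mathbb E\nabla F(\xi)$.
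- **Donsker–Varadhan inequality.** $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f$.
- **Maximal Azuma–Hoeffding inequality.** Let $X_t\in[-c,c]$ be adapted, and let $\mathbb E_t$ condition on the past. With probability at least $1-e^{-L}$, we have $\sum_{t\le k}(\mathbb E_tX_t-X_t)\le c\sqrt{2NL}$ for all $k\le N$.

### A.1 Proof of Lemma 1

We drop the index $t$ and write $\Sigma=M-mm^\top$ and $g_i=w_i^\top\xi$.

**The score of the truth.** Let $u_i(b)=q_i(z_i)-q_i(b)\ge0$. Definition 2 gives, for all $\mathbf a$, $i$ and $b$,
$$Q(z_i,\mathbf a_{-i})-Q(b,\mathbf a_{-i})\ge u_i(b),\qquad\max Q-Q(\mathbf a)\le\kappa\sum_iu_i(a_i).\tag{4}$$

We have $\langle G,M^*\rangle=(x^\top\theta^*)(r+U(s'))$. Average first over $(r,s')$ and then, in the $i$-th term of $x$, over $\chi_i$. Since $\sigma'=\sigma(1-\sigma)$,
$$\mathbb E\langle G,M^*\rangle=\sum_i\mathbb E\Big[\sigma'(g_i)\,(w_i^\top\theta^*)\big(Q(b_i,\mathbf a_{-i})-Q(c_i,\mathbf a_{-i})\big)\Big].$$

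The factor $w_i^\top\theta^*$ vanishes unless $\{b_i,c_i\}=\{z_i,k\}$ for some $k\ne z_i$ with $p_i(k)>0$. This unordered pair has probability $(p_i(z_i)+p_i(k))/A$. In either order, (4) gives
$$(w_i^\top\theta^*)\big(Q(b_i,\mathbf a_{-i})-Q(c_i,\mathbf a_{-i})\big)\ge\frac{p_i(k)u_i(k)}{p_i(z_i)+p_i(k)}$$
for every $\mathbf a_{-i}$.

Given the pairs, $g_i$ is centered. Its variance is at most $1$, because $\|w_i\|_1\le1$ and every coordinate of $\xi$ has variance at most $1$. Also
$$\sigma'(g)=\tfrac14\big(1-\tanh^2(g/2)\big)\ge\tfrac14-\tfrac{g^2}{16},$$
so the conditional mean of $\sigma'(g_i)$ is at least $3/16$. Therefore
$$\mathbb E\langle G,M^*\rangle\ge\frac3{16A}\sum_i\sum_kp_i(k)u_i(k)\ge\frac{3\operatorname{gap}(\mathbf p)}{16\kappa A},$$
where the last step uses the second part of (4).

**The score of the belief.** By construction $w_i^\top m=0$ and $\Sigma e_0=0$. Hence
$$\langle G,M\rangle=x^\top(\Sigma+mm^\top)y=e_{s'}^\top\Sigma x.$$

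Condition on all the pairs $(b_i,c_i)$, and let $F_j(\xi)=\Pr(s'=j\mid\xi)$. The vector $x$ is the gradient in $\xi$ of the log-likelihood of $(\chi_i)_i$. Thus $\nabla F_j(\xi)=\mathbb E[x\,\mathbb 1[s'=j]\mid\xi]$. Integration by parts gives
$$\mathbb E\langle G,M\rangle=\sum_je_j^\top\Sigma\,\mathbb E\nabla F_j(\xi)=\sum_j\mathbb E[\xi_jF_j(\xi)]=\mathbb E\,\xi_{s'}.\tag{5}$$
This identity persists after averaging over the pairs.

Membership in $\mathcal K(v,\delta)$ implies
$$\operatorname{Var}\xi_j=M_{jj}-m_j^2\le M_{jj}-2v(j)m_j+v(j)^2\le\delta(j)^2.$$
So $\xi_j=\delta(j)Z_j$, where $Z_j$ is a centered Gaussian of variance at most $1$. We take $Z_j=0$ if $\delta(j)=0$. In particular, $\mathbb Ee^{Z_j^2/4}\le\sqrt2$.

Given $\xi$, the law of $s'$ is a mixture of the distributions $P(\cdot|\mathbf a)$. By convexity, the divergence of the law of $(\xi,s')$ from $\operatorname{law}(\xi)\otimes\nu$ is at most $I$. The Donsker–Varadhan inequality with $f=Z_{s'}^2/4$ yields
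$$\mathbb EZ_{s'}^2\le4I+2\ln2\le6I.$$
Applying Cauchy–Schwarz to $\mathbb E[\delta(s')Z_{s'}]$ in (5) completes the proof. ∎

### A.2 Proof of Lemma 2

Let $\mathbb E_t$ condition on everything before the coin toss of visit $t$, and set $D_t=\mathbb E_t\delta_t(s'_t)^2$. Visits that never occur contribute zero to all sums.

Conditioned on either outcome of the coin, the mean of $\delta_t(s'_t)^2$ is at most $2D_t$. Lemma 1 therefore gives
$$\mathbb E_t\langle G_t,M^*-M_t\rangle\ge\frac{3\operatorname{gap}(\mathbf p_t)}{32\kappa A}-\sqrt{3ID_t}.\tag{6}$$

**Optimization.** The vectors $w_i$ have disjoint supports, so $\|x\|_2^2\le n$ and $\|G_t\|_F^2\le2n$. While the inputs are valid, projection does not increase the distance to $M^*$. Moreover, $\|M^*\|_F\le d$ and
$$\|M_t+\omega G_t-M^*\|_F^2\le\|M_t-M^*\|_F^2-2\omega\langle G_t,M^*-M_t\rangle+2n\omega^2.$$
Summing over $t\le k$ gives
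$$\sum_{t\le k}\langle G_t,M^*-M_t\rangle\le\frac{d^2}{2\omega}+\omega nN=d\sqrt{2nN}.\tag{7}$$

**Concentration.** All entries of $M^*$ and $M_t$ lie in $[-1,1]$, so $|\langle G_t,M^*-M_t\rangle|\le4n$. Also $|Y_t|\le4$. With probability at least $1-3e^{-L}$, for all $k\le N$,
$$\sum_{t\le k}\big(\mathbb E_t\langle G_t,M^*-M_t\rangle-\langle G_t,M^*-M_t\rangle\big)\le4n\sqrt{2NL},\qquad\Big|\sum_{t\le k}(Y_t-\mathbb E_tY_t)\Big|\le4\sqrt{2NL}.\tag{8}$$

Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Hence $\exp(\sum_{t\le k}D_t/8-\Delta_k/4)$ is a nonnegative supermartingale. With probability at least $1-e^{-L}$, for all $k$,
$$\sum_{t\le k}D_t\le2\Delta_k+8L.\tag{9}$$

**Conclusion.** Combining (6)–(9) with Cauchy–Schwarz,
$$\sum_{t\le k}\operatorname{gap}(\mathbf p_t)\le\frac{32\kappa A}3\Big(d\sqrt{2nN}+4n\sqrt{2NL}+\sqrt{3IN(2\Delta_k+8L)}\Big)\le128\,\kappa A\sqrt{IN(\Delta_k+\Lambda)}.$$
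This proves (1).

Validity also gives $|\mathbb E_tY_t-\max Q|\le\operatorname{gap}(\mathbf p_t)+\sqrt{2D_t}$. By (8) and (9),
$$\Big|\sum_{t\le N}Y_t-N\max Q\Big|\le\big(128\kappa A\sqrt I+4+4\sqrt2\big)\sqrt{N(\Delta_N+\Lambda)},$$
which proves (2). ∎

Exact projections are not essential. A feasible matrix within distance $1/N$ of the projection increases each squared distance to $M^*$ by at most $4d/N$. This changes only the constant in $B$.

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 1

At most $J$ stages begin at each $(h,s)$. By the choice of $L$, the event of Lemma 2 holds for all stages with probability at least $1-1/T$. We first work on this event.

The initial estimates are valid. By (2) and induction over episodes, $|v_h-V_h^*|\le\delta_h$ at all times.

**Propagation of the radii.** Let $s_h^t$ be the state at step $h$ of episode $t$, and let $\delta_h^t$ be the radii in force during that episode. Define
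$$E_h=\sum_{t\le T}\delta_h^t(s_h^t)^2,\qquad X_h=E_h+SJ\Lambda.$$
For each stage, let $\Delta$ denote the last value of its $\Delta_k$. These values sum to $E_{h+1}$ over the stages at step $h$. Hence the sum of $\Delta+\Lambda$ over those stages is at most $X_{h+1}$.

The first visit to each $(h,s)$ contributes $1$ to $E_h$. A completed stage of length $N$ produces a squared radius of at most $B^2(\Delta+\Lambda)/N$. That radius stays in force for at most $2N$ visits. Consequently
$$E_h\le S+2B^2X_{h+1},\qquad\text{and so}\qquad X_h\le4B^2X_{h+1}.$$
Since $X_{H+1}=SJ\Lambda$, we obtain $X_{h+1}\le(2B)^{2(H-h)}SJ\Lambda$.

**Gaps at visited states.** The planned lengths of the stages begun at $(h,s)$ total at most twice the number of visits to $(h,s)$. Summing (1) over the stages at step $h$ and applying Cauchy–Schwarz gives
$$\sum_{t\le T}\operatorname{gap}_h(s_h^t,\pi^t)\le B\sqrt{2TX_{h+1}}\le B(2B)^{H-h}\sqrt{2TSJ\Lambda}.$$
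Off the good event this sum is at most $2T$, which adds at most $2$ to its expectation.

**The returned policy.** Telescoping the Bellman equations gives
$$V_1^*(s_1)-V_1^\pi(s_1)=\sum_h\mathbb E^\pi\operatorname{gap}_h(s_h,\pi).\tag{10}$$
In episode $t$, the first $h-1$ moves all exploit with probability $2^{-(h-1)}$. On that event, $s_h^t$ has the law induced by $\pi^t$. Since gaps are nonnegative, the expected suboptimality of the output is at most
$$\frac1T\sum_{h=1}^H2^{h-1}\Big(B(2B)^{H-h}\sqrt{2TSJ\Lambda}+2\Big)\le(2B)^H\sqrt{\frac{2SJ\Lambda}T}+\frac{2^{H+1}}T.$$
This is at most $3(2B)^H\sqrt{SJ\Lambda/T}$. Solving for $T$, and absorbing powers of $H$ into $C^H$, gives the episode bound. ∎

### B.2 Proof of Theorem 2

The hypothesis says that $\gamma B\le1/2$. We may assume $\varepsilon\le1$. Set
$$\varepsilon'=\frac\varepsilon{8S},\qquad K=\lceil\log_2(1/\varepsilon')\rceil,\qquad L=\ln\frac{4SK}{\varepsilon'},\qquad N=\Big\lceil\frac{4B^2\Lambda}{\varepsilon'^2}\Big\rceil.$$
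Let $v^0=0$ and $\delta^k=2^{-k}+\varepsilon'$.

In round $k=1,\dots,K$, run Algorithm 1 for $N$ queries at every state. Use the estimate $\gamma v^{k-1}$ and the constant radius $\gamma\delta^{k-1}$. Let $v^k(s)$ be the average of the $Y_t$ at $s$, clipped to $[-1,1]$.

With probability at least $1-\varepsilon'$, Lemma 2 holds for every run. If $\|v^{k-1}-V^*\|_\infty\le\delta^{k-1}$, then the inputs of round $k$ are valid. At each state, both the new value error and the average gap are then at most
$$B\gamma\delta^{k-1}+B\sqrt{\Lambda/N}\le\tfrac12\delta^{k-1}+\tfrac12\varepsilon'=\delta^k.$$
By induction, the average gap in the last round is at most $2\varepsilon'$ at every state.

At each state, output the product distribution used at a uniformly random visit of the last round. Including the failure event, its expected gap is at most $4\varepsilon'$. The discounted form of (10) bounds the suboptimality by $(1-\gamma)^{-1}\sum_s\operatorname{gap}(s,\pi)$. Since $\gamma\le1/2$, its expectation is at most $8S\varepsilon'=\varepsilon$. The learner uses $SKN$ queries. ∎

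## C Omitted Proofs in Section 6

Let $\mathcal A=\{\pm1\}$. For a hidden vector $z\in\{\pm1\}^n$, write $\rho(\mathbf a,z)=\langle\mathbf a,z\rangle/n$. Given a width $\tau\in(0,1)$, call $\mathbf a$ *typical for $z$* if $|\rho(\mathbf a,z)|\le\tau$.

Put $\Xi=\tau^2n$. By Hoeffding's inequality, a fixed action is atypical for a uniformly random $z$ with probability at most $2e^{-\Xi/2}$. We will use that
$$\Xi\ge16,\quad N\le e^{\Xi/8}\qquad\Longrightarrow\qquad2(N+1)e^{-\Xi/2}\le4e^{-3\Xi/8}\le e^{-4}.\tag{11}$$

### C.1 An Amplifier from a Random Code

**Definition 3 (Amplifier).** An *amplifier* with gain $\alpha\ge1$, width $\tau$ and capacity $I$ consists of:

- a finite set $W$, and distributions $P(\cdot|\mathbf a)$ on $W$ with $\mathrm{KL}(P(\cdot|\mathbf a)\,\|\,\mathrm{Unif}(W))\le I$;
- odd functions $\phi_j:\{\pm1\}^n\to\{\pm1\}$ for $j\in W$;
- for each $z$, a $\kappa$-monotonic function $F_z$ with $\max F_z=\alpha$ and $\min F_z\ge-\alpha$.

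We require that, on the actions typical for $z$, the function $F_z$ equals
$$\Psi_z(\mathbf a):=\sum_{j\in W}P(j|\mathbf a)\,\phi_j(z).$$

**Lemma 3.** *For every $\beta\ge1$ and $\kappa>1$, there is an amplifier with gain $\alpha\ge\kappa\beta/3$, width $\tau=\sqrt\eta/(10\beta)$, capacity $4\beta^2$, and $|W|\le10^6n^3\eta^{-2}e^{6\beta^2}$.*

*Proof.* Let $(X,X')$ be jointly Gaussian with standard marginals and correlation $\rho$. Define
$$\mu=\Pr(\beta\le X\le2\beta),\qquad\psi(\rho)=\mathbb E[\operatorname{sign}X'\mid\beta\le X\le2\beta].$$
Then $\mu\ge\beta e^{-2\beta^2}/\sqrt{2\pi}\ge e^{-3\beta^2}$.

**Step 1: The code.** Set $\zeta=\eta/(100n)$ and $m=\lceil96n/(\mu\zeta)^2\rceil$, which obeys the stated size bound. Let $W=\{1,\dots,m\}$, and draw independent $g_j\sim\mathcal N(0,\mathrm{Id}_n)$ for $j\in W$. Define
$$\phi_j(z)=\operatorname{sign}\langle g_j,z\rangle,\qquad W(\mathbf a)=\{j:\beta\le\langle g_j,\mathbf a\rangle/\sqrt n\le2\beta\}.$$
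Almost surely, each $\phi_j$ is odd and takes values in $\{\pm1\}$. Consider the inequalities
$$\Big|\frac{|W(\mathbf a)|}m-\mu\Big|\le\frac{\mu\zeta}4,\qquad\Big|\frac1m\sum_{j\in W(\mathbf a)}\phi_j(z)-\mu\,\psi(\rho(\mathbf a,z))\Big|\le\frac{\mu\zeta}4.$$
By Hoeffding's inequality, each fails with probability at most $2e^{-3n}$. There are at most $2\cdot4^n$ of them, and $4(4/e^3)^n<1$. We fix a code that satisfies them all.

Let $P(\cdot|\mathbf a)$ be uniform on $W(\mathbf a)$. Since $|W(\mathbf a)|\ge m\mu/2$, its divergence from the uniform law is at most $\ln(2/\mu)\le4\beta^2$. Dividing the two estimates gives
$$|\Psi_z(\mathbf a)-\psi(\rho(\mathbf a,z))|\le\zeta\qquad\text{for all }\mathbf a,z.\tag{12}$$

**Step 2: The slope on typical actions.** Let $\Phi$ be the standard normal distribution function. For $|\rho|<1$,
$$\mathbb E[\operatorname{sign}X'\mid X]=2\Phi\big(\rho X/\sqrt{1-\rho^2}\big)-1.$$
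Thus $\psi$ is odd, and
$$\psi'(\rho)=\sqrt{2/\pi}\,(1-\rho^2)^{-3/2}\,\mathbb E\Big[X\exp\Big(-\frac{\rho^2X^2}{2(1-\rho^2)}\Big)\ \Big|\ \beta\le X\le2\beta\Big].$$
Let $\lambda=\psi'(0)\ge0.79\beta$. For $|\rho|\le\tau\le1/10$,
$$1-0.03\eta\le\exp\Big(-\frac{2\beta^2\tau^2}{1-\tau^2}\Big)\le\frac{\psi'(\rho)}\lambda\le(1-\tau^2)^{-3/2}\le1+0.02\eta.$$

**Step 3: The monotonic extension.** Put $k=(1+\kappa)/2\ge1+\eta/2$. Let $\tilde\psi$ be the continuous function that equals $\psi$ on $[-\tau,\tau]$, has slope $\lambda$ on $[-1,-\tau]$, and has slope $k\lambda$ on $[\tau,1]$. Define
$$F_z(\mathbf a)=\begin{cases}\Psi_z(\mathbf a)&\text{if }\mathbf a\text{ is typical for }z,\\ \tilde\psi(\rho(\mathbf a,z))&\text{otherwise.}\end{cases}$$
By (12), $F_z$ is everywhere within $\zeta$ of $\tilde\psi(\rho(\cdot,z))$.

Changing $a_i$ from $-z_i$ to $z_i$ raises $\rho$ by $2/n$. Since $2\zeta\le0.02\eta\cdot2\lambda/n$, it raises $F_z$ by an amount in
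$$[\,d_-,d_+\,]:=\frac{2\lambda}n\,[\,1-0.05\eta,\ k+0.02\eta\,].$$
Using $\eta\le\kappa-1$ and $\eta\kappa\le2(\kappa-1)$, we get
$$\kappa(1-0.05\eta)-(k+0.02\eta)\ge(0.5-0.12)(\kappa-1)>0.$$
Therefore $d_+\le\kappa d_-$.

Take $q_i(a_i)=d_-\mathbb 1[a_i=z_i]$, and let $f$ be the multilinear interpolation of $F_z$ on $[0,d_-]^n$. Each partial derivative of $f$ is an average of the increments above, divided by $d_-$. It therefore lies in $[1,\kappa]$, so $F_z$ is $\kappa$-monotonic.

Finally, $F_z$ attains its maximum at $z$ and its minimum at $-z$. Both are atypical, so
$$\alpha=\psi(\tau)+k\lambda(1-\tau)\ge\kappa\beta/3,\qquad\min F_z=-\psi(\tau)-\lambda(1-\tau)\ge-\alpha.\qquad∎$$

### C.2 Reproducing the Signal

Fix an amplifier. Take $\mathcal S=W\times W$, and let $s_1$ be a diagonal pair. From $s=(j,l)$ under action $\mathbf a$, choose $j'$ uniformly from the two entries $j,l$. Independently draw $l'\sim P(\cdot|\mathbf a)$, and move to $(j',l')$.

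This kernel does not depend on $z$. It has capacity at most $I$, as witnessed by the reference law in which $l'$ is uniform.

For $s=(j,l)$, define
$$\Gamma_z(s)=\phi_j(z)\phi_l(z),\qquad\varsigma=\tfrac12\big(\phi_j(z)+\phi_l(z)\big)\in\{-1,0,1\}.$$
Note that $\Gamma_z(s_1)=1$ and $|\varsigma|=(1+\Gamma_z(s))/2$. Set
$$R_z(s,\mathbf a)=\begin{cases}F_{\varsigma z}(\mathbf a)-\Psi_{\varsigma z}(\mathbf a)&\text{if }\varsigma\ne0,\\0&\text{if }\varsigma=0.\end{cases}$$

**Lemma 4.** *We have $|R_z|\le2\alpha$, and $R_z$ vanishes on actions typical for $z$. For every $s$, the function*
$$O_z(s,\mathbf a):=R_z(s,\mathbf a)+\mathbb E[\Gamma_z(s')\mid s,\mathbf a]$$
*is $\kappa$-monotonic in $\mathbf a$, is bounded by $\alpha$ in absolute value, and satisfies*
$$\max_{\mathbf a}O_z(s,\mathbf a)=\frac\alpha2\big(1+\Gamma_z(s)\big).$$

*Proof.* The vectors $z$ and $-z$ have the same typical actions, and $|\Psi_z|\le1\le\alpha$. This gives the claims about $R_z$.

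Next, $\mathbb E[\Gamma_z(s')\mid s,\mathbf a]=\varsigma\Psi_z(\mathbf a)$. Since the $\phi_j$ are odd, $\Psi_{-z}=-\Psi_z$. Hence $O_z(s,\cdot)$ equals $F_{\varsigma z}$ when $\varsigma\ne0$, and is identically zero otherwise. Its maximum is $\alpha|\varsigma|$. ∎

### C.3 From Amplifiers to Lower Bounds

**Lemma 5.** *Suppose an amplifier has $\alpha\ge4$ and $\Xi\ge16$. Let $H\ge2$ and $0<\varepsilon\le1/16$. Every $\varepsilon$-optimal learner for $\kappa$-realizable episodic tasks with the above kernel needs more than*
$$\min\big\{e^{\Xi/8},\ (\alpha/2)^{2(H-1)}/(16\varepsilon^2)\big\}$$
*queries.*

*Proof.* Let $\ell_h=4\varepsilon(2/\alpha)^{h-1}$. In the task indexed by $z$, the reward at a step $h<H$ is $\ell_{h+1}R_z(s,\mathbf a)$. At step $H$, it is a random sign with mean $\ell_H\Gamma_z(s)$, whatever the action.

**Realizability.** Put $c_h=\sum_{k=h}^{H-1}\ell_k$. Backward induction with Lemma 4 gives
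$$V_h^*=c_h+\ell_h\Gamma_z,\qquad Q_h^*=c_{h+1}+\ell_{h+1}O_z\quad(h<H).$$
Also $Q_H^*(s,\cdot)$ is constant. So the task is $\kappa$-realizable. The rewards before step $H$ are bounded by $16\varepsilon$ and $|Q^*|\le12\varepsilon$, so the normalization holds.

At $s_1$, a typical action has $O_z\le1$. Its gap at step $1$ is therefore at least $\ell_2(\alpha-1)\ge\ell_1=4\varepsilon$.

**Information.** Suppose a learner makes at most $N\le\min\{e^{\Xi/8},\ell_H^{-2}\}$ queries. Append to its transcript one action drawn from its output policy at step $1$ in state $s_1$. Draw $z$ uniformly, and let $\mathcal E$ be the event that some action in the transcript is atypical for $z$.

Consider three joint laws of $z$ and the transcript:

- $\mathbb P$ uses the true task;
- $\mathbb P'$ replaces all rewards before step $H$ by zero;
- $\mathbb P_0$ also replaces the rewards at step $H$ by fair signs.

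The first two processes can be coupled until the first atypical action, so $\mathbb P(\mathcal E)=\mathbb P'(\mathcal E)$. Under $\mathbb P_0$ the transcript is independent of $z$, so (11) gives $\mathbb P_0(\mathcal E)\le e^{-4}$.

A sign with mean $\pm\ell_H$ has divergence at most $\ell_H^2$ from a fair sign. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le N\ell_H^2\le1$. Data processing for the indicator of $\mathcal E$ now yields
$$4\,\mathbb P'(\mathcal E)\le\mathrm{KL}(\mathbb P'\|\mathbb P_0)+\ln2<2.$$
Thus the output action is typical with probability greater than $1/2$. By (10), the suboptimality averaged over $z$ exceeds $2\varepsilon$. ∎

**Lemma 6.** *Suppose an amplifier has $\gamma\alpha\ge2$ and $\Xi\ge16$. There is a family of $\kappa$-realizable discounted tasks with $|W|^2$ states, capacity at most $I$, a common kernel and deterministic rewards, on which every $\frac18$-optimal learner needs more than $e^{\Xi/8}$ queries.*

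*Proof.* Put $\vartheta=2/(\gamma\alpha)\le1$ and $\ell=(1-\gamma)/4$. With probability $\vartheta$, use the kernel of Section C.2. Otherwise move to $s_1$. By joint convexity of the divergence, the capacity remains at most $I$. The reward is $\gamma\vartheta\ell R_z$, whose absolute value is at most $4\ell=1-\gamma$.

**Realizability.** Let $c=(1+\gamma(1-\vartheta))/4\in[\frac14,\frac12]$. The backup of $c+\ell\Gamma_z$ is
$$\gamma c+\gamma(1-\vartheta)\ell+\gamma\vartheta\ell\,O_z(s,\mathbf a)=c-\ell+\frac{2\ell}\alpha O_z(s,\mathbf a).\tag{13}$$
By Lemma 4, its maximum over $\mathbf a$ is $c+\ell\Gamma_z(s)$. Uniqueness of the Bellman fixed point shows that $V^*=c+\ell\Gamma_z$ and that (13) is $Q^*$. Hence the task is $\kappa$-realizable, $|Q^*|\le1$, and $V^*(s_1)\ge1/4$.

**Information.** Suppose a learner makes at most $N\le e^{\Xi/8}$ queries. Run it with all rewards set to zero, and let $\pi_0$ be its output. This run is independent of the uniformly random $z$. It can be coupled to coincide with the true run, except with probability $2Ne^{-\Xi/2}$.

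The trajectory of $\pi_0$ is also independent of $z$, and only atypical actions earn a nonzero reward. Therefore $\mathbb E|V_z^{\pi_0}(s_1)|\le2e^{-\Xi/2}$. Every policy has value at most $1$, so the true output $\pi$ satisfies
$$\mathbb EV_z^\pi(s_1)\le2(N+1)e^{-\Xi/2}\le e^{-4}<\tfrac18$$
by (11). Its average suboptimality exceeds $1/8$. ∎

### C.4 Proofs of the Main Statements

**Proof of Theorems 3 and 4.** Apply Lemma 3 with $\beta^2=I/13$. The capacity is at most $I$, and (3) gives
$$\alpha\ge\frac{\kappa\sqrt I}{11}\ge4,\qquad\Xi=\frac{13\eta n}{100I}\ge16,\qquad|W|^2\le10^{12}n^6\eta^{-4}e^{12I/13}\le S.$$
Add absorbing states with zero reward until there are exactly $S$ states. We have $\Xi/8\ge\eta n/(62I)$ and $(\alpha/2)^2\ge\kappa^2I/484$, so Lemma 5 gives Theorem 3.

Under the hypothesis of Theorem 4, we have $\gamma\alpha\ge2$, and Lemma 6 applies. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with $I=\ln S$, multiplied by $H$ transitions per episode.

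For the lower bound, take $I=\ln(S\eta^4/n^6)=\Theta(\ln n)$. This satisfies (3) for large $n$. Theorem 3 then requires at least
$$\min\big\{(c\ln n)^{H-1},\ \exp(cn/\ln n)\big\}$$
transitions, for some $c>0$. For large $n$, the first term is the smaller one when $H\le\sqrt n$. The second term is superpolynomial in $n$. Thus both the upper and the lower bound are polynomial in $n$ exactly when $H\log\log n=O(\log n)$. ∎

**Proof of Proposition 1.** Let $W=\{1,\dots,n\}\times\{\pm1\}$ and $\phi_{(i,b)}(z)=bz_i$. Let $P(\cdot|\mathbf a)$ be uniform on the $n$ pairs $(i,a_i)$. Then $\Psi_z(\mathbf a)=\rho(\mathbf a,z)$.

Set $\tau=1-2/(\gamma\kappa)$. Writing $\rho=\sum_iz_ia_i/n$, define
$$F_z(\mathbf a)=\operatorname{ReLU}(\rho+1)-1+(\kappa-1)\operatorname{ReLU}(\rho-\tau).$$
This function is $\kappa$-monotonic with $q_i(a_i)=z_ia_i/n$. It equals $\Psi_z$ on typical actions, and its minimum is $-1$. Its maximum is
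$$\alpha=1+(\kappa-1)(1-\tau)\ge\kappa(1-\tau)=2/\gamma.$$
For large $n$, Lemma 6 gives a lower bound of $e^{\tau^2n/8}$ with $4n^2$ states. By (13), each $Q^*(s,\cdot)$ is either constant or a positive affine image of $F_{\pm z}$. In both cases it has a mixer of the stated form. ∎
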